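\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\title{A short proof of the Wasserstein convergence rate for multidimensional
random field models with heterogeneous noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Xia and Shen on the
expected squared Wasserstein-2 distance between a probability measure and its
empirical measure when the coordinates have different scales. The usual proofs
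split the space into shells and construct a transport plan along nested
partitions of each shell. We instead pair nearby sample points and pass to
midpoints. The parallelogram law then gives a recursion which, together with
the pigeonhole principle, proves the theorem in all dimensions at once. The
resulting bound is explicit and holds for every sample size. We also deduce the
generalization error bound for the local squared Wasserstein-2 loss.
\end{abstract}

\section{Introduction}

A recurring task in uncertainty quantification is to learn the law of a random
output $y_x\in\R^d$, indexed by an input $x$, from finitely many observations.
When a model such as a stochastic neural network is fitted with a Wasserstein
loss, the unknown laws are replaced by empirical measures. The reliability of
the loss therefore depends on how fast the empirical measure $\mu_N$ of $N$
independent samples approaches their common law $\mu$.

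The classical approach to this question compares masses on a hierarchy of
partitions and goes back to \cite{Dudley,AKT}. Dereich, Scheutzow and
Schottstedt \cite{DSS} and Fournier and Guillin \cite{FG} developed it under
moment assumptions. For the squared Wasserstein-2 ($W_2$) distance it gives the
rate $N^{-2/d}$ when $d>4$. One constructs a coupling along nested partitions
of a bounded set, extends it to $\R^d$ by a second coupling across shells,
estimates a binomial deviation in every cell, and sums over shells and scales.
This scheme has been adapted to metric spaces \cite{WB} and Banach spaces
\cite{Lei}, and its constants have been made explicit \cite{Fournier}. Recent
treatments of unbounded spaces also decompose into shells \cite{DFM,Junne}.

Xia and Shen \cite[Theorem 2.2]{XS} adapted the argument of \cite{FG} to
coordinates of different scales. They found that the bound for $d>4$ improves by
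a factor involving the product of these scales. This estimate is the main
mathematical result of their paper and the source of their generalization error
bound for random field models.

In this work we prove it by a different method. Color half of $2n$ given points
red and the others blue, at random. To match red with blue cheaply, first pair
nearby points \emph{without looking at the colors}. About half of the pairs are
red--blue, and these are finished. Replace each remaining pair by its midpoint,
counted twice. What is left is the same problem with about a quarter as many
points and twice the cost per match. In a unit cube with $d\ge4$ the uncolored
pairing costs $O(n^{1-2/d})$, so the recursion has the shape
\[
 T(n)\le Cn^{1-2/d}+2\,T(n/4).
\]
Successive rounds contribute in the ratio $2^{-(1-4/d)}$. This explains both the
rate for $d>4$ and the logarithm for $d=4$. The exact form of the recursion is
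Lemma~\ref{lem:midpoint}.

The paper makes two contributions.
\begin{itemize}
\item[\textbf{1.}] We derive the theorem from two elementary lemmas about finite
lists of points. The proof needs no nested partitions, shells or deviation
estimates, and it quotes no result on optimal transport. It covers $d\le4$, for
which \cite{XS} refers to \cite{FG}.
\item[\textbf{2.}] The same proof gives a bound for every $N$, with the explicit
constant $1000\,d^{4/3}$. The statement in \cite{XS} is asymptotic in $N$.
\end{itemize}

Several ingredients have precedents. Introducing a second sample is the standard
symmetrization device. Bounding a greedy pairing by a packing or pigeonhole
argument is classical \cite{Avis}; our Lemma~\ref{lem:pairing} adds tails and
unequal scales to the argument as it appears in Chevallier \cite{Chevallier}.
Repeated pairing and halving is familiar in discrepancy theory, see for example
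\cite{Phillips}, where the colors are chosen so as to split every pair.
Boedihardjo \cite{Boedihardjo} compares the error of the empirical measure with
deterministic quantization errors, which is close in spirit to our reduction.
Anisotropic moment conditions were treated before \cite{XS} by Lei \cite{Lei}.
To our knowledge, the midpoint recursion has not been used for this problem.

Section~\ref{sec:bounds} states the results, Section~\ref{sec:example} examines
their sharpness, and Section~\ref{sec:summary} concludes. The complete proof of
the main theorem is Appendix~\ref{app:main}. The generalization error bound is
deduced in Appendix~\ref{app:field}.

\section{Convergence rate and generalization error bound}
\label{sec:bounds}

We write $\|\cdot\|$ for the Euclidean norm and begin by fixing the distance.

\begin{definition}
For probability measures $\mu,\hat\mu$ on $\R^d$ with finite second moments,
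$W_2^2(\mu,\hat\mu)$ is the infimum of $\E\|Y-\hat Y\|^2$ over all pairs
$(Y,\hat Y)$ with $Y\sim\mu$ and $\hat Y\sim\hat\mu$. The empirical measure of
independent samples $Y_1,\dots,Y_N\sim\mu$ is
$\mu_N:=\frac1N\sum_{i=1}^N\delta_{Y_i}$.
\end{definition}

Given scales $\sigma_1\ge\dots\ge\sigma_d>0$, set
\begin{equation}\label{eq:eps}
 \kappa_k:=\prod_{i=1}^k\frac{\sigma_i}{\sigma_1}\le1,
 \qquad
 \varepsilon(N):=\frac{\log(1+N)}{\sqrt N}
 +\sum_{k=5}^d\Big(\frac{\kappa_k}{N}\Big)^{2/k}.
\end{equation}
The sum is empty when $d\le4$.

\begin{theorem}\label{thm:main}
Let $\mu$ be a probability measure on $\R^d$ with
$\int y_i^6\,\mu(\dd y)\le\sigma_i^6$ for $i=1,\dots,d$. Then, for every
$N\ge1$,
\[
 \E\,W_2^2(\mu_N,\mu)\le1000\,d^{4/3}\,\sigma_1^2\,\varepsilon(N).
\]
\end{theorem}

The theorem of Xia and Shen follows at once.

\begin{corollary}[{\cite[Theorem 2.2]{XS}}]\label{cor:XS}
Suppose that $M:=(\int\sum_i y_i^6\,\mu(\dd y))^{1/6}<\infty$ and that
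$\sigma_i:=(\int y_i^6\,\mu(\dd y))^{1/6}$ satisfy
$\sigma_1\ge\dots\ge\sigma_d>0$. With a constant $C=C(d)$, for all sufficiently
large $N$,
\begin{equation}\label{eq:XS}
 \E\,W_2^2(\mu_N,\mu)\le CM^2\times
 \begin{cases}
  N^{-1/2}\log(1+N),& d\le4,\\
  N^{-1/2}+(\kappa_d/N)^{2/d},& d>4.
 \end{cases}
\end{equation}
\end{corollary}

Indeed, $\sigma_1\le M$, and for $d>4$ every term of $\varepsilon(N)$ other than
$(\kappa_d/N)^{2/d}$ is $o(N^{-2/d})$.

The statement printed in \cite{XS} has $(\kappa_dN)^{-2/d}$ in place of
$(\kappa_d/N)^{2/d}$. Since $\kappa_d\le1$, Eq.~\eqref{eq:XS} is the stronger
of the two, and it is the form used in their discussion of exponentially
decaying noise. Theorem~\ref{thm:main} gives the printed form for every $N$,
because $\varepsilon(N)\le C(d)N^{-2/d}$ when $d>4$.

To see the effect of heterogeneous noise, suppose that
$\sigma_i\le\sigma_1e^{-c_0(i-1)}$ with $c_0>0$. Then
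$\kappa_k^{2/k}\le e^{-c_0(k-1)}$. Since
$c_0k+\frac2k\log N\ge2\sqrt{2c_0\log N}$, we obtain
\[
 \varepsilon(N)\le\frac{\log(1+N)}{\sqrt N}
 +d\,e^{c_0}\exp\big(-2\sqrt{2c_0\log N}\big),\qquad N\ge1.
\]
The last exponential is the dimension-independent rate of \cite{XS}, and here
$d$ enters only through a polynomial prefactor. The corresponding rate in
Hilbert space, under an ellipsoidal moment condition, is
\cite[Theorem 4.2]{Lei}.

We turn to random fields. Let $\nu$ be a probability measure on a subset $D$ of
a Euclidean space. For $x\in D$, let $\mu_x$ and $\hat\mu_x$ be the laws of the
true output and of the output of a fixed model. The data are i.i.d.\ triples
$(x_j,y_j,\hat y_j)$, $1\le j\le N$, where $x_j\sim\nu$ and, given $x_j$,
$y_j\sim\mu_{x_j}$ and $\hat y_j\sim\hat\mu_{x_j}$. For $\delta>0$, let
$N(x,\delta)$ be the number of indices $j$ with $\|x_j-x\|\le\delta$. Let
$\mu^{\mathrm e}_{x,\delta}$ and $\hat\mu^{\mathrm e}_{x,\delta}$ be the
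empirical measures of the corresponding $y_j$ and $\hat y_j$. The averaged
squared distance and the \emph{local squared $W_2$ loss} considered in
\cite{XS} are
\[
 \mathcal L:=\int_D W_2^2(\mu_x,\hat\mu_x)\,\nu(\dd x),
 \qquad
 \mathcal L_{N,\delta}:=\frac1N\sum_{i=1}^N
 W_2^2\big(\mu^{\mathrm e}_{x_i,\delta},\hat\mu^{\mathrm e}_{x_i,\delta}\big).
\]

\begin{theorem}\label{thm:field}
Assume the following.
\begin{enumerate}
\item Every $\mu_x$ and $\hat\mu_x$ is supported in $\{\|y\|^2\le M_0\}$ and
satisfies the moment condition of Theorem~\ref{thm:main}, with the same
$\sigma_1,\dots,\sigma_d$.
\item The maps $x\mapsto\mu_x$ and $x\mapsto\hat\mu_x$ are $L$-Lipschitz for
$W_2$.
\end{enumerate}
Then
\[
 \E|\mathcal L-\mathcal L_{N,\delta}|
 \le\frac{4M_0}{\sqrt N}
 +256\,d^{2/3}\sqrt{M_0}\,\sigma_1\,\E\sqrt{\varepsilon(N(x_1,\delta))}
 +8\sqrt{M_0}\,L\delta .
\]
\end{theorem}

The support condition always allows a choice of scales with
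$\sigma_1\le\sqrt{M_0}$, and $\sqrt{\varepsilon(n)}$ is at most $C(d)$ times the
rate function $h(n,d)$ of \cite{XS}. We thus recover \cite[Theorem 2.3]{XS},
with one change of convention. There $M_0$ is introduced as a bound on $\|y\|$.
We take it to bound $\|y\|^2$, which is needed for both sides to scale in the
same way when the outputs are dilated.

\section{An example}
\label{sec:example}

Each term of the sum in Eq.~\eqref{eq:eps} is necessary.

\begin{example}
Let $\mu$ be uniform on $\prod_i[-7^{1/6}\sigma_i,7^{1/6}\sigma_i]$, so that
$\int y_i^6\,\mu(\dd y)=\sigma_i^6$. Fix $k\le d$ and put
$r=\frac12\sigma_1(\kappa_k/N)^{1/k}$. Looking only at the first $k$
coordinates, we see that any ball of radius $r$ has mass at most
$\prod_{i\le k}(r/\sigma_i)=2^{-k}/N$. Hence at least half of the mass lies at
distance at least $r$ from all $N$ samples, and
\[
 W_2^2(\mu_N,\mu)\ge\frac{\sigma_1^2}{8}\Big(\frac{\kappa_k}{N}\Big)^{2/k}.
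\]
Take $d=6$, $k=5$ and $\sigma_1=\dots=\sigma_5=1$, and let $\sigma_6\to0$. The
lower bound stays equal to $N^{-2/5}/8$, while the right side of
Eq.~\eqref{eq:XS} tends to a constant times $N^{-1/2}$. So the restriction to
large $N$ in Corollary~\ref{cor:XS} cannot be dropped. The intermediate terms of
$\varepsilon(N)$ are what allow Theorem~\ref{thm:main} to hold for all $N$.
\end{example}

\section{Summary and conclusion}
\label{sec:summary}

We reduced the convergence rate of \cite{XS} to the cost of pairing up a finite
list of uncolored points. The reduction is a single recursion, and the tails and
unequal scales are handled by one pigeonhole estimate. The recursion uses only
the parallelogram law, so it is valid in any Hilbert space. It would be
interesting to combine it with pairing estimates for infinite-dimensional random
fields, and to find an equally direct version for costs other than the squared
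distance.

\appendix
\section{Proof for Theorem~\ref{thm:main}}
\label{app:main}

Put $|y|_\sigma:=\max_i|y_i|/\sigma_i$, so that
$\int|y|_\sigma^6\,\mu(\dd y)\le d$. Put $g_4:=\sigma_1$, and
$g_k:=(\sigma_1\cdots\sigma_k)^{1/k}$ for $5\le k\le d$. Below, $k$ ranges over
$4\le k\le\max(d,4)$.

Let $Z$ be a list of $2n$ points of $\R^d$, with repetitions allowed. A
\emph{pairing} divides $Z$ into $n$ pairs, and its \emph{cost} is the sum of
their squared Euclidean lengths. A \emph{random coloring} makes a uniformly
chosen set of $n$ entries red and the others blue. Define
\begin{align*}
 S(Z)&:=\textstyle\sum_{z\in Z}|z|_\sigma^6,\\
 P(Z)&:=\text{the least cost of a pairing of }Z,\\
 T(Z)&:=\text{the expected least cost of a red--blue pairing, under a random
 coloring.}
\end{align*}
All three vanish on the empty list. Ties between pairings are broken in a fixed
order.

\begin{lemma}\label{lem:pairing}
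$P(Z)\le96\,d\,S(Z)^{1/3}\sum_k g_k^2\,n^{2/3-2/k}$.
\end{lemma}

\begin{proof}
Repeatedly remove a closest pair. When $2j$ points remain, let $t$ be the
$(j+1)$-st smallest of their norms $|\cdot|_\sigma$. Then $jt^6\le S(Z)$, and at
least $j+1$ of these points lie in the box $\prod_i[-t\sigma_i,t\sigma_i]$.

Let $r:=\max_k g_kj^{-1/k}$, and let $m$ be the number of indices with
$\sigma_i\ge r$. For each $i\le m$, cut the $i$-th side of the box into
$\lfloor\sigma_i/r\rfloor$ equal parts. All edges of the resulting cells have
length at most $4tr$. The number of cells is at most
$\prod_{i\le m}(\sigma_i/r)\le j$: the product is $1$ if $m=0$, at most
$(g_4/r)^4$ if $1\le m\le4$, and equal to $(g_m/r)^m$ if $m\ge5$. So two of the
points share a cell, and the pair removed costs at most
\[
 16\,d\,t^2r^2\le16\,d\,S(Z)^{1/3}\sum_k g_k^2\,j^{-1/3-2/k}.
\]
Now sum over $j\le n$, using $\sum_{j\le n}j^{-\alpha}\le6n^{1-\alpha}$ for
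$0\le\alpha\le5/6$.
\end{proof}

\begin{lemma}\label{lem:midpoint}
Fix a pairing of $Z$ of cost $P(Z)$, color $Z$ at random, and let $Z'$ be the
list of midpoints of the monochromatic pairs. Then $Z'$ has even length
$2n'\le n$, and
\[
 T(Z)\le P(Z)+2\,\E\,T(Z'),\qquad
 \E\,n'\le\frac n4,\qquad
 \E\,S(Z')\le\frac{S(Z)}4 .
\]
\end{lemma}

\begin{proof}
There are equally many red pairs and blue pairs, say $n'$ of each. A given pair
is monochromatic with probability $\frac{n-1}{2n-1}\le\frac12$. By convexity,
its midpoint contributes to $S$ at most half as much as its two endpoints
together. This proves the last two inequalities.

Give each midpoint the color of its pair. Conditionally on which pairs are
monochromatic, this is a random coloring of $Z'$, since each choice of the $n'$
red pairs arises from exactly $2^{n-2n'}$ colorings of $Z$. Take a cheapest
red--blue pairing of $Z'$. Its expected cost is $\E\,T(Z')$.

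We lift it to $Z$. Keep the pairs that are already red--blue. Whenever the
midpoint of a red pair $a\pm u$ is joined to that of a blue pair $b\pm v$, join
$a+u$ to $b+v$ and $a-u$ to $b-v$. By the parallelogram law, these two new pairs
cost
\[
 2\|a-b\|^2+2\|u-v\|^2\le2\|a-b\|^2+\|2u\|^2+\|2v\|^2 .
\]
The last two terms are the costs of the two old pairs. The total cost is
therefore at most $P(Z)$ plus twice the cost of the pairing of $Z'$. Taking
expectations gives the first inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Z_0=(Y_1,\dots,Y_{2N})$ consist of independent samples from $\mu$. Let the
permutation $\pi$ minimize $\sum_{i\le N}\|Y_i-Y_{N+\pi(i)}\|^2$, and let $I$ be
an independent uniform index in $\{1,\dots,N\}$. Then $\pi(I)$ is also uniform
and independent of $Z_0$. So, given $Y_1,\dots,Y_N$, the points $Y_I$ and
$Y_{N+\pi(I)}$ have laws $\mu_N$ and $\mu$. As $Z_0$ is exchangeable,
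\begin{equation}\label{eq:sym}
 \E\,W_2^2(\mu_N,\mu)\le\E\|Y_I-Y_{N+\pi(I)}\|^2=\frac1N\,\E\,T(Z_0).
\end{equation}

Apply Lemma~\ref{lem:midpoint} repeatedly, with a fresh coloring each time, to
obtain lists $Z_{\ell+1}:=Z_\ell'$. Write $2n_\ell$ for the length of $Z_\ell$.
The lists are empty for $\ell>\log_2N$, and
\[
 \E\,T(Z_0)\le\sum_{0\le\ell\le\log_2N}2^\ell\,\E\,P(Z_\ell),\qquad
 \E\,n_\ell\le\frac N{4^\ell},\qquad
 \E\,S(Z_\ell)\le\frac{2dN}{4^\ell}.
\]
H\"older's inequality gives
$\E\big[S(Z_\ell)^{1/3}n_\ell^{2/3-2/k}\big]\le(2d)^{1/3}(N/4^\ell)^{1-2/k}$.
Combining this with Lemma~\ref{lem:pairing} and Eq.~\eqref{eq:sym}, and using
$96\cdot2^{1/3}<121$, we get
\[
 \E\,W_2^2(\mu_N,\mu)\le121\,d^{4/3}\sum_k g_k^2\,N^{-2/k}
 \sum_{0\le\ell\le\log_2N}2^{-\ell(1-4/k)} .
\]
For $k=4$ the inner sum is at most $1+\log_2N\le3\log(1+N)$. For $k\ge5$ it is
at most $(1-2^{-1/5})^{-1}<8$, and $g_k^2=\sigma_1^2\kappa_k^{2/k}$. This proves
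the theorem.
\end{proof}

\section{Proof for Theorem~\ref{thm:field}}
\label{app:field}

We separate the three sources of error that appear in the bound of \cite{XS}.
All the measures involved are supported in a ball of radius $\sqrt{M_0}$, so
their mutual $W_2$ distances are at most $2\sqrt{M_0}$. In particular,
$F(x):=W_2^2(\mu_x,\hat\mu_x)$ lies in $[0,4M_0]$, and a variance bound gives
\begin{equation}\label{eq:B1}
 \E\Big|\mathcal L-\frac1N\sum_{i=1}^NF(x_i)\Big|\le\frac{4M_0}{\sqrt N}.
\end{equation}
Factoring a difference of squares and using the triangle inequality for $W_2$,
\begin{equation}\label{eq:B2}
 \big|F(x_i)-W_2^2(\mu^{\mathrm e}_{x_i,\delta},
 \hat\mu^{\mathrm e}_{x_i,\delta})\big|
 \le4\sqrt{M_0}\,\big(W_2(\mu^{\mathrm e}_{x_i,\delta},\mu_{x_i})
 +W_2(\hat\mu^{\mathrm e}_{x_i,\delta},\hat\mu_{x_i})\big).
\end{equation}

Condition on the inputs and fix $i$. Independently for each $j$ with
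$\|x_j-x_i\|\le\delta$, couple $y_j$ optimally with a point
$y_j'\sim\mu_{x_i}$. The mean squared distance between them is at most
$L^2\delta^2$. The empirical measure of the $y_j'$ is therefore within $L\delta$
of $\mu^{\mathrm e}_{x_i,\delta}$ in expected $W_2$ distance. The $y_j'$ are
$N(x_i,\delta)$ independent samples from $\mu_{x_i}$, so
Theorem~\ref{thm:main} and Jensen's inequality give
\[
 \E\big[W_2(\mu^{\mathrm e}_{x_i,\delta},\mu_{x_i})\,\big|\,x_1,\dots,x_N\big]
 \le L\delta+32\,d^{2/3}\sigma_1\sqrt{\varepsilon(N(x_i,\delta))}.
\]
The same bound holds for the model. Insert both into Eq.~\eqref{eq:B2}, take
expectations, average over $i$, and add Eq.~\eqref{eq:B1}. Since the
$N(x_i,\delta)$ are identically distributed, the theorem follows. \qed

\begin{thebibliography}{99}

\bibitem{AKT}
M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady, \emph{On optimal matchings},
Combinatorica, 4 (1984), pp.~259--264.

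\bibitem{Avis}
D.~Avis, \emph{Worst case bounds for the Euclidean matching problem},
Comput. Math. Appl., 7 (1981), pp.~251--257.

\bibitem{Boedihardjo}
M.~T. Boedihardjo, \emph{Optimality of empirical measures as quantizers},
arXiv:2508.02615, 2025.

\bibitem{Chevallier}
J.~Chevallier, \emph{Uniform decomposition of probability measures:
quantization, classification, rate of convergence}, arXiv:1801.02871, 2018.

\bibitem{DFM}
J.~Dedecker, A.~Fischer, and B.~Michel, \emph{Concentration of the empirical
measure in Wasserstein distance: bounds involving the covering dimension},
arXiv:2601.11133, 2026.

\bibitem{DSS}
S.~Dereich, M.~Scheutzow, and R.~Schottstedt, \emph{Constructive quantization:
approximation by empirical measures}, Ann. Inst. Henri Poincar\'e Probab. Stat.,
49 (2013), pp.~1183--1203.

\bibitem{Dudley}
R.~M. Dudley, \emph{The speed of mean Glivenko--Cantelli convergence},
Ann. Math. Statist., 40 (1969), pp.~40--50.

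\bibitem{Fournier}
N.~Fournier, \emph{Convergence of the empirical measure in expected Wasserstein
distance: non asymptotic explicit bounds in $\R^d$}, arXiv:2209.00923, 2022.

\bibitem{FG}
N.~Fournier and A.~Guillin, \emph{On the rate of convergence in Wasserstein
distance of the empirical measure}, Probab. Theory Related Fields, 162 (2015),
pp.~707--738.

\bibitem{Junne}
J.~Junn\'e, \emph{Quantitative $p$-Wasserstein bounds for empirical measures on
manifolds: Expectation and concentration}, arXiv:2611.33034, 2026.

\bibitem{Lei}
J.~Lei, \emph{Convergence and concentration of empirical measures under
Wasserstein distance in unbounded functional spaces}, Bernoulli, 26 (2020),
pp.~767--798.

\bibitem{Phillips}
J.~M. Phillips, \emph{$\varepsilon$-samples for kernels}, in Proceedings of the
24th ACM--SIAM Symposium on Discrete Algorithms, 2013.

\bibitem{WB}
J.~Weed and F.~Bach, \emph{Sharp asymptotic and finite-sample rates of
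convergence of empirical measures in Wasserstein distance}, Bernoulli, 25
(2019), pp.~2620--2648.

\bibitem{XS}
M.~Xia and Q.~Shen, \emph{Efficient reconstruction of multidimensional random
field models with heterogeneous data using stochastic neural networks},
arXiv:2511.13977, 2025.

\end{thebibliography}
\end{document}
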